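# With adversarial LP ties, box trust-region bundle methods are exponential for every acceptance rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bundle methods that minimize a cutting plane model over an $\ell_\infty$ trust region, such as the bundle filter method of Fletcher and Leyffer. The method may centre the region at any earlier trial point, choose any radius, and use any subset of the earlier cuts that includes the cut at the centre. In each large dimension $n$ we give one explicit convex function on which every such method needs $2^{\Omega(n)}$ evaluations to reach a fixed accuracy, for a worst-case choice among the optimal solutions of its linear programs. The order of the exponent is best possible. With a Euclidean trust region, $O(n)$ evaluations suffice.

**Keywords:** Nonsmooth optimization, bundle method, filter method, nonmonotone method, lower bound.

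## 1 Introduction

This paper is concerned with the limits of bundle methods based on Linear Programming (LP) for the problem

$$(P)\quad\left\{\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & c(x)\le 0,\quad x\in X.\end{array}\right.$$

We work under the following assumptions.

**A1** $X\subset\mathbb R^n$ is a cube.

**A2** $f$ and $c$ are convex and Lipschitz continuous on $\mathbb R^n$.

**A3** An oracle returns the values of $f$ and $c$, and one subgradient of each, at any point of $X$.

Fletcher and Leyffer [2] solve (P) by minimizing a cutting plane model over a trust region, with a filter deciding whether the trial point becomes the new centre. They analyse global convergence but give no rate. One of their reasons for using a filter is that its nonmonotonicity can be helpful. We ask how much could be gained by pushing this idea as far as it will go. The norm is not named in [2]. We take the $\ell_\infty$ norm, the usual way to obtain an LP.

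We remove every restriction on acceptance. Any earlier trial point may serve as the centre, however bad it is. The radius is arbitrary. Cuts may be removed and restored at will, provided that the cut at the centre is present, as is also assumed in [2]. The method may even know the function in advance.

Theorem 4.6 gives a 1-Lipschitz function on $[-1,4]^n$ whose minimum lies $1/100$ below its value at the starting point. Against any such method, an exact LP solver can choose its optimal solutions so that none of the first $2^{\kappa n}$ trial points improves on the starting point. Here $\kappa>0$ is an absolute constant and $n$ is large. Hence no change to the filter, the null step tests, the radius update or the selection of cuts can give a subexponential bound that is valid for every LP solver. This includes acceptance by nonmonotone filters [16] and by funnels [7].

The choice among optimal solutions is essential to the proof, and the solutions chosen need not be vertices. The algorithm in [2] leaves this choice free. Our value of $\kappa$ is extremely small, so the result is an asymptotic one.

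Box trust regions go back to Marsten, Hogan and Blankenship [12]. Their convergence is studied, for descent steps, in [10], [11] and [15]. Methods with quadratic subproblems have complexity bounds that are polynomial in the inverse accuracy [1], [8], [9], and such subproblems are combined with a filter in [4].

The closest lower bound is Nemirovski's example for Kelley's method [6], see [3, Section XV.1] and [13, Section 3.3]. It also uses an unfavourable choice among minimizers of the model. We borrow from it the idea of a piece that fixes the LP value while leaving many variables free. That example has no trust region. In particular it does not deal with a method that moves to a bad trial point and then repairs it by short steps.

At the other extreme, Karimireddy et al. [5] show that sign descent, which is the box method with a single cut, can fail for all step lengths. Their example does not deal with memory. Zhang and Sandholm [18] give exponential bounds for the related double oracle method, some of them with adversarial ties. We know of no earlier superpolynomial bound at fixed accuracy that allows both memory and unrestricted moves of the centre. The new ingredient is an invariant under which short steps only lead back to a nonoptimal kink, in the spirit of Wolfe's example for steepest descent [17], and long steps always uncover a new piece of the function or one omitted from the bundle.

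Section 2 constructs the index sets that we need. Section 3 describes the methods, the function and the invariant. Section 4 proves the lower bound and extends it to a problem with an active constraint.

## 2 Almost disjoint sets

First, Lemma 2.1 provides sets that overlap little with all those used before. Corollary 2.2 then arranges them in layers. Fix

$$\omega=10^{-6},\qquad K=200,\qquad Q=10^7 .$$

Let $m\ge Q^K$, $M=\{1,\dots,m\}$ and $q=\lfloor m/Q^K\rfloor$. A *register* is a family $\mathcal R$ of $q$-element subsets of $M$ in which distinct members share at most $\omega q$ elements. A set $A\subset M$ is *fresh* if $|A\cap S|\le\omega q$ for all $S\in\mathcal R$. Adding a fresh $q$-element set to a register gives a register. The following argument is standard (compare [14]).

**Lemma 2.1** *Let $|\mathcal R|<2^{\omega q}$, let $A\subset M$, and let $a$ be an integer with $1\le a\le |A|/(Q-1)$. Then $A$ has a fresh subset of size $a$.*

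**Proof.** Choose the subset uniformly at random and put $r=\lceil\omega q\rceil$. Any $r$ given elements all belong to it with probability at most $(a/|A|)^r\le(\omega/6)^r$. So it meets a given $S\in\mathcal R$ in $r$ or more elements with probability at most

$$\binom qr(\omega/6)^r\le\Big(\frac{3q}{r}\cdot\frac\omega6\Big)^r\le2^{-\omega q}.$$

The sum over $\mathcal R$ is less than one. □

A *pattern* is a sequence $(A_0,\dots,A_K)$ of subsets of $M$ with $|A_l|=qQ^l$ for $l<K$ and $A_K=M$. Its *profile* is the vector $p\in[-1,1]^m$ given by

$$p_i=\max\{1-l/100\mid i\in A_l\}.$$

Thus $p_i=1$ on $A_0$ and $p_i\le0.99$ elsewhere.

**Corollary 2.2** *Let $|\mathcal R|<2^{\omega q}$. For every pattern $(A_l)$ with profile $p$ there is a pattern $(A'_l)$ with profile $p'$ such that $A_0'$ is fresh, $p'_i\le p_i+1/100$ for all $i$, and $p'_i=-1$ on $A_0$. Moreover, each $S\in\mathcal R$ contains at most $K\omega q$ indices with $p'_i\ne-1$.*

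**Proof.** For $l<K$ we have $|A_{l+1}\setminus A_0|\ge(Q-1)qQ^l$. Take for $A'_l$ a fresh subset of $A_{l+1}\setminus A_0$ of size $qQ^l$. □

## 3 A hard problem for box bundle methods

This section defines the class of methods and the function. It then describes a set of points from which no method in the class can force an exit.

### 3.1 The methods

Until Corollary 4.7 we take $c\equiv-1$, so that constraint cuts are redundant and restoration never occurs. Let $z^{(0)}$ be the starting point and let $g^{(i)}$ be the subgradient returned at $z^{(i)}$. Given $z^{(0)},\dots,z^{(j)}$, a *box bundle method* chooses

1. a centre $x=z^{(k)}$ with $0\le k\le j$,
2. a radius $\rho>0$,
3. a bundle $\mathcal B\subset\{0,\dots,j\}$ with $k\in\mathcal B$.

These choices may be made in any way. A *solver* then returns an optimal solution $(\eta,z^{(j+1)})$ of

$$LP(x,\mathcal B,\rho)\quad\left\{\begin{array}{ll}\underset{\eta,z}{\text{minimize}}&\eta\\ \text{subject to}&\eta\ge f(z^{(i)})+g^{(i)^T}(z-z^{(i)}),\quad i\in\mathcal B,\\ &z\in X,\quad\|z-x\|_\infty\le\rho.\end{array}\right.$$

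The serious steps, null steps, radius reductions and cut removals of [2] are all instances of these choices.

### 3.2 The function

Let $n=2m+1$ and write $x=(y,w,t)$ with $y,w\in\mathbb R^m$ and $t\in\mathbb R$. For $S\subset M$, let $y(S)$ denote the mean of $y_i$ over $S$. We take $X=[-1,4]^n$, $z^{(0)}=0$ and $f=F$, where

$$F(y,w,t)=\max\Big\{\frac{t}{100},\ \ \frac34\max_{|S|=q}w(S),\ \ \max_{|S|=q}y(S)\Big\}.\tag{3.1}$$

This function is convex, is 1-Lipschitz in the $\ell_\infty$ norm, and can be evaluated by sorting. It satisfies

$$F(0)=0,\qquad \min_XF=F(-1,\dots,-1)=-1/100 .$$

The oracle returns the gradient of the first linear piece that attains the maximum. The three groups of pieces are ordered as in (3.1), with any fixed order inside a group. Every cut is therefore one of these pieces, and we speak of the *$t$-cut*, of *$w$-cuts* and of *$y$-cuts*.

Informally, the three groups act as follows. In a long step the $t$-cut fixes the LP value and leaves the solver room to raise new coordinates of $y$. Such a step lowers $t$, and a method might accept it and then lower $y$ again by short steps. While this happens the solver raises both $w$ and $t$. Lowering $w$ in turn takes long enough for $t$ to return to zero.

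### 3.3 Heights

The solver maintains a register $\mathcal R$, initially empty. It labels the blocks of each trial point with numbers called heights.

The vector $y$ has *height* $u\in[-1,1]$ in either of the following situations.

- $u\le0$ and $y_i=u$ for all $i$.
- $u>0$ and there is a pattern with $A_0\in\mathcal R$ and profile $p$ such that $y\ge up$, $y_i=u$ on $A_0$, and $y_i\le0.99u$ elsewhere.

The vector $w$ has *height* $v\in[-1,4]$ in either of the following situations.

- $v\le0$ and $v\le w_i\le0$ for all $i$. In this case put $C=\emptyset$.
- $v>0$ and there is $C\in\mathcal R$ such that $w_i=v$ on $C$ and $-v/4\le w_i\le0$ elsewhere.

Vectors with heights lie in $[-1,4]^m$ and satisfy $\|y\|_\infty\le|u|$ and $\|w\|_\infty\le|v|$. When the height is positive, $A_0$ (respectively $C$) is the unique $q$-element set with the largest mean. Heights remain valid when the register grows.

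### 3.4 Safe points

For a point of $X$ whose blocks have heights $u$ and $v$, put

$$\sigma=u+v,\qquad\tau=u+t .$$

The point is *safe* if at least one of the following holds.

$\mathbb A$: $\ t\ge\max\{|u|,|v|\}$.

$\mathbb B$: $\ -v\le u\le3v/4$ and $7\tau+\sigma\ge0$.

$\mathbb C$: $\ 9\tau+\sigma\ge0$ and $9\sigma+\tau\ge0$.

The origin is safe, with $u=v=0$.

**Lemma 3.1** *At a safe point $x$ we have $F(x)\ge0$, and the oracle returns either the $t$-cut or a cut whose set belongs to $\mathcal R$. If $\mathbb A$ fails, then one of the following holds.*

*(i) $\mathbb B$ holds, $F(x)=3v/4>0$, $t\ge-v$, and the oracle returns the $w$-cut of $C$.*

*(ii) $\mathbb C$ holds, $F(x)=u>0$, $-5u/4\le v\le4u/3$ and $-2u\le t\le4u/3$.*

**Proof.** Suppose that $\mathbb A$ fails and $\mathbb B$ holds. Then $|u|\le v$, so $t<v$. Also $t\ge-u-\sigma/7\ge-v$. Hence $v>0$, and (i) follows from the order of the pieces.

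Suppose that both $\mathbb A$ and $\mathbb B$ fail, so that $\mathbb C$ holds. If $\sigma\ge0$, then $7\tau+\sigma\ge0$, and the failure of $\mathbb B$ gives $u>3v/4$. Together with $v\ge-u$ this implies $u>0$.

If $\sigma<0$, then $\tau\ge9|\sigma|$. Now $u\le0$ would give $t\ge|u|+9|\sigma|$ and hence $\mathbb A$. Thus $u>0$, $v<0$ and $|v|=u+|\sigma|>t$. It follows that $9|\sigma|\le\tau<2u+|\sigma|$, so $v\ge-5u/4$.

For either sign of $\sigma$ we obtain $t<\max\{u,|v|\}\le4u/3$ and $t\ge-u-\sigma/9\ge-2u$. This proves (ii).

Finally, $F\ge t/100\ge0$ under $\mathbb A$, and $F>0$ otherwise. So a $y$-cut or $w$-cut is returned only when its value is positive. Its block then has positive height, and its set is $A_0$ or $C$. □

## 4 Complexity analysis

We show that an LP with a safe centre has a safe optimal solution. Lemmas 4.1 and 4.2 describe the moves available in the two blocks. Lemmas 4.3 to 4.5 treat the three kinds of centre, and Theorem 4.6 collects the results.

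Throughout these lemmas, the centre $x=(y,w,t)$ is safe, the sets of all $y$-cuts and $w$-cuts in the bundle belong to $\mathcal R$, and $|\mathcal R|+1<2^{\omega q}$. Let $\eta$ be the optimal LP value, put $e=4\eta/3$, and write $a_+=\max\{a,0\}$.

Since the cut at the centre is in the bundle,

$$\max\{u-\rho,\ 3v/4-\rho,\ -1\}\le\eta\le F(x)\le3.\tag{4.1}$$

Each further cut also bounds the LP value:

$$e\ge\max\{w(S)-\rho,-1\}\quad\text{if the $w$-cut of $S$ is in the bundle},\tag{4.2}$$

$$100\eta\ge\max\{t-\rho,-1\}\quad\text{if the $t$-cut is in the bundle}.\tag{4.3}$$

A point $(y',w',t')\in X$ is optimal exactly when it is within distance $\rho$ of $x$ and every cut in the bundle has value at most $\eta$ there. These conditions separate over $y'$, $w'$ and $t'$. We call a height *attainable* if some vector of that height satisfies the conditions for its block, after at most one fresh set has been added to the register.

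**Lemma 4.1** *The following heights $u'$ are attainable for $y'$.*

*(a) Any $u'$ with $\max\{u-\rho,-1\}\le u'\le\min\{u+\rho,u_+,\eta\}$.*

*(b) Any $u'$ with $0<u'\le\min\{1,\rho-|u|\}$ and $\eta\ge-3u'/4$.*

*(c) $u'=\min\{1,0.99u+\rho\}$, provided that $u>0$, $\rho\ge u/100$ and $\eta\ge-\frac34\min\{1,\rho+2u\}$.*

**Proof.** (a) Take $y'=(u'/u)y$ if $u'>0$, and $y'_i=u'$ for all $i$ otherwise. No coordinate moves by more than $|u'-u|$, and none exceeds $\eta$.

(b) Apply Corollary 2.2 to any pattern, register $A_0'$, and take $y'=u'p'$. Then $\|y'-y\|_\infty\le u'+|u|\le\rho$. Each $y$-cut in the bundle has value at most $(-1+2K\omega)u'\le\eta$.

(c) Apply Corollary 2.2 to the pattern of $y$, register $A_0'$, and take

$$y_i'=\max\{y_i-\rho,\ u'p_i'\}.$$

We have $0\le u'-u\le\rho-u/100$. Since $y_i-\rho\le0.99u\le0.99u'$, the vector $y'$ has height $u'$. It lies in the trust region because

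$$u'p'_i\le up_i+u/100+(u'-u)\le y_i+\rho .$$

It remains to check the cuts. Put $\ell=\max\{0.99u-\rho,-1\}$, so that $\ell\ge-u'$. On $A_0$ we have $y_i'=\max\{u-\rho,-u'\}\le\max\{u-\rho,-1\}\le\eta$.

Let $S\ne A_0$ be the set of a $y$-cut in the bundle. All but at most $(K+1)\omega q$ of its indices lie outside $A_0$ and have $p'_i=-1$, and for these $y_i'\le\ell$. The others satisfy $y'_i\le u'\le\ell+2u'$. Therefore

$$y'(S)\le\ell+2(K+1)\omega u'\le\ell+u'/2000 .$$

If $\ell=-1$, this is less than $-3/4\le\eta$. Otherwise, combining (4.1) with the assumption on $\eta$ gives

$$\eta\ge\tfrac{499}{500}(u-\rho)-\tfrac1{500}\cdot\tfrac34(\rho+2u)=\ell+\tfrac u{200}+\tfrac\rho{2000}\ge\ell+\tfrac{u'}{2000}.\qquad\square$$

**Lemma 4.2** *Put $b=\max\{-v,v/4\}$. The following heights $v'$ are attainable for $w'$.*

*(a) $\min\{v+\rho,s\}$, provided that $\max\{v_+-\rho,-1\}\le s\le4$ and that either $s\le e$ or the bundle has no $w$-cut.*

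*(b) $v+\rho$, provided that $\rho<v$ and $e<v-\rho$. If in addition $e\ge0$, then $v-\rho$ is also attainable.*

*(c) $\max\{-b-\rho,-1\}$, provided that $\rho\ge v$.*

*(d) Any $r$ with $0<r\le\min\{4,\rho-b\}$ and $e\ge-r/8$, provided that $\rho\ge v$.*

**Proof.** All coordinates of $w$ lie in $[-b,v_+]$. The $w$-cut of $S$ is satisfied when $w'(S)\le e$.

(a) If $v'\le0$, take $w'_i=\min\{w_i+\rho,s,0\}$, noting that $\rho\ge v$ in this case. If $v'>0$ and $v>0$, take $w'=(v'/v)w$. If $v'>0\ge v$, register a fresh set, and take $w'_i=v'$ on it and $w'_i=0$ elsewhere. In each case $w'$ has height $v'$, lies in the trust region, and has no coordinate above $s$.

(b) By (4.2), the $w$-cut of $C$ is absent. The cut at the centre is a $y$-cut, since otherwise $\eta\ge F(x)-3\rho/4$ and so $e\ge v-\rho$. Hence $v\le4u/3\le4/3$, and $v+\rho<4$. For $v'=v\pm\rho$, take

$$w_i'=v'\ \text{ on }C,\qquad w_i'=\max\{w_i-\rho,-v'/4\}\ \text{ elsewhere}.$$

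This vector has height $v'$ and lies in the trust region. For $S\in\mathcal R\setminus\{C\}$,

$$w'(S)\le\omega v'-(1-\omega)\min\{\rho,v'/4\}.$$

By (4.1), $e\ge v-4\rho/3$. If $v'=v+\rho$, the minimum is at least $\rho/2$, so $w'(S)\le3\omega v-\rho/2\le v-4\rho/3\le e$. If $v'=v-\rho$ and $e\ge0$, then either $\rho\ge v'/4$ and $w'(S)\le0$, or $\rho<v/4$ and $w'(S)\le\omega v\le2v/3\le e$.

(c) Take $w'_i=\max\{w_i-\rho,-1\}$. This vector minimizes all $w$-cuts simultaneously over the feasible box, and it has the stated height.

(d) Register a fresh $q$-element set $C'\subset M\setminus C$. Take $w'_i=r$ on $C'$ and $w_i'=\max\{w_i-\rho,-r/4\}$ elsewhere. This vector has height $r$, lies in the trust region, and equals $-r/4$ outside $C\cup C'$. If the $w$-cut of $C$ is present, it is satisfied by (4.2) and the assumption on $e$. For every other $w$-cut in the bundle, $w'(S)\le-r/4+2\omega(5r/4)\le-r/8$. □

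We record three consequences of Lemma 4.2.

**W1** A height with $|v'|\le|v|+\rho$ is always attainable. It can be chosen with $v'\ge v-\rho$, except that for $0<v\le\rho$ we only claim $v'\ge-v/4-\rho$.

To see this, use (c) if $\rho\ge v$. Otherwise use (a) with $s=v-\rho$, or (b).

**W2** If $e\ge0$, then either $v'=v+\rho$ is attainable, or $v'=e\ge v-\rho$ is attainable.

Here use (a) with $s=e$ if $e\ge v-\rho$, and (b) otherwise.

**W3** If $-\min\{\rho,1\}/25\le e<0$, then a height $v'\ge v-\rho/4$ is attainable, and $v'\ge3v/4$ if $v>0$.

Here use (a) with $s=e$ if $v\le0$, (d) with $r=\min\{4,\rho-v/4\}$ if $0<v\le\rho$, and (b) if $v>\rho$.

Unless stated otherwise, the solver takes the largest optimal value of $t'$. Then

$$t'\ge t-\rho,\qquad t'\in\{t+\rho,\ 4,\ 100\eta\},$$

and $t'=\min\{t+\rho,4\}$ if the $t$-cut is absent. We write $\Delta u=u'-u$, and similarly for the other quantities. The following facts are immediate from Section 3.4.

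**S1** The new point is safe if $t'=4$ (by $\mathbb A$) or if $u'=1$ (by $\mathbb C$).

**S2** If $\sigma'\ge0$ and $9\tau'+\sigma'\ge0$, then $\mathbb C$ holds at the new point.

**S3** Condition $\mathbb C$ is preserved if $\Delta\sigma,\Delta\tau\ge0$. It is also preserved if both increments are at least $-\rho/20$ and one of them is at least $\rho/2$.

**Lemma 4.3** *If the centre satisfies $\mathbb A$, then the LP has a safe optimal solution.*

**Proof.** *Case 1: the $t$-cut is absent.* Take $u'=\max\{u-\rho,-1\}$ by Lemma 4.1(a), and take $v'$ from W1. Since $t'=\min\{t+\rho,4\}$, condition $\mathbb A$ is preserved.

*Case 2: the $t$-cut is present and $\rho\le t$.* By (4.3), $\eta\ge0$ and we may take $t'=t-\rho$. Move each height a distance $\rho$ towards zero, stopping at zero. For $u$ this is allowed by Lemma 4.1(a). For $v$, use Lemma 4.2(a) with $s=(v-\rho)_+$ if $e\ge v-\rho$, and Lemma 4.2(b) otherwise. Again $\mathbb A$ is preserved.

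*Case 3: the $t$-cut is present and $\rho>t$.* Put $r=\min\{1,\rho-t\}$. By (4.3), $\eta\ge-r/100$. Since $t\ge|u|$ and $t\ge|v|\ge b$, Lemmas 4.1(b) and 4.2(d) allow $u'=v'=r$. Take $t'=-r$. Then $\sigma'=2r$ and $\tau'=0$, so $\mathbb C$ holds. □

**Lemma 4.4** *If the centre is as in Lemma 3.1(i), then the LP has a safe optimal solution.*

**Proof.** The $w$-cut of $C$ is in the bundle, so $\max\{v-\rho,-1\}\le e\le v$. Also $0\le\sigma\le7v/4$.

*Case 1: $\eta\ge0$.* Take $v'=e$ by Lemma 4.2(a). By Lemma 4.1(a), take $u'=\min\{u,\eta\}$ if $u>0$ and $u'=\min\{u+\rho,0\}$ otherwise. Then $-v'\le u'\le3v'/4$. Since $\eta\ge\frac34(v-\rho)\ge u-3\rho/4$, we also have $\Delta u\ge-3\rho/4$. If $t'=t+\rho$, then

$$\Delta(7\tau+\sigma)=7\rho+8\Delta u+\Delta v\ge0,$$

and $\mathbb B$ is preserved. Otherwise $t'\in\{4,100\eta\}$, so $t'\ge v'\ge|u'|$ and $\mathbb A$ holds.

*Case 2: $\eta<0$.* Now $\rho>v$ and $\eta\ge-\frac34\min\{1,\rho-v\}$. The height

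$$u'=\min\{1,\ u+\rho-u_+/100\}$$

is attainable, by Lemma 4.1(c) if $u>0$ and by Lemma 4.1(b) if $-v\le u\le0$. By S1 we may assume that $u'<1$ and $t'<4$, since W1 always supplies some $v'$. Thus $u'\ge\rho-v$ and $\Delta u\ge\rho-v/100$.

If the $t$-cut is absent, take $v'=e\ge v-\rho$ by Lemma 4.2(a). Then $\sigma'\ge0$. Moreover $\tau\ge-\sigma/7\ge-v/4$ and $\Delta\tau\ge2\rho-v/100$, so $\tau'>0$. Hence $\mathbb C$ holds.

If the $t$-cut is present, then $t\ge-v>-\rho$ and (4.3) show that W3 applies. It gives $v'\ge3v/4$. Hence $\Delta\sigma\ge0.74v$ and $\Delta\tau\ge-0.01v$. At the centre, $9\tau+\sigma\ge-2\sigma/7\ge-v/2$. Therefore

$$9\tau'+\sigma'\ge(-0.5-0.09+0.74)v>0,$$

and S2 applies. □

**Lemma 4.5** *If the centre is as in Lemma 3.1(ii), then the LP has a safe optimal solution.*

**Proof.** Here $u-\rho\le\eta\le u$ and $\sigma\le7u/3\le7/3$. By S1 we may assume that $t'<4$.

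*Case 1: $\rho\le u/5$.* We have $\eta\ge4u/5>(t+\rho)/100$, so $t'=t+\rho$. Take $u'=\eta$ by Lemma 4.1(a), which gives $\Delta\tau\ge0$. Take $v'$ from W2. If $v'=v+\rho$, then $\Delta\sigma\ge0$ and S3 applies. Otherwise $u'=3v'/4>0$ and

$$7\tau'+\sigma'\ge-\tfrac79\sigma+\tfrac73\eta\ge\big(-\tfrac{49}{27}+\tfrac{28}{15}\big)u>0,$$

so $\mathbb B$ holds.

*Case 2: the bundle contains only $y$-cuts.* Here $t'=t+\rho$. Take $u'=\eta$ and $v'=\min\{v+\rho,4\}$ by Lemmas 4.1(a) and 4.2(a). Then $\Delta\tau\ge0$. Also $\Delta\sigma\ge0$, since either $\Delta v=\rho$ or $\sigma'\ge3$. So S3 applies.

In the remaining cases, $\rho>u/5$ and the bundle contains the $t$-cut or a $w$-cut. Since $t\ge-2u$ and $w_i\ge-2u$ for all $i$, (4.2) or (4.3) gives $\eta\ge-\frac34\min\{1,\rho+2u\}$. Take $u'$ from Lemma 4.1(c). By S1 we may assume that $u'<1$, so that

$$\Delta u=\rho-u/100\ge0.95\rho,\qquad\Delta\tau\ge-\rho/20.\tag{4.4}$$

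*Case 3: the $t$-cut is absent.* Then $\Delta\tau\ge1.95\rho$. Take $v'$ from W1. If $\Delta v\ge-\rho$, then S3 applies. Otherwise $0<v\le\rho$ and $v'\ge-v/4-\rho$. This gives

$$\sigma'\ge0.99u-v/4>0,\qquad\Delta\sigma\ge-u/100-5v/4\ge-1.3\rho.$$

Thus $9\tau+\sigma$ increases, and S2 applies.

*Case 4: the $t$-cut is present and $\eta\ge0$.* Take $v'$ from W2, so that $\Delta\sigma\ge-\rho/20$. If $v'=v+\rho$ or $t'=t+\rho$, then S3 applies by (4.4). Otherwise $u'$, $v'$ and $t'$ are all nonnegative, and $\mathbb C$ holds.

*Case 5: the $t$-cut is present and $\eta<0$.* Now $\rho>u$, so $t-\rho\ge-3\rho$. By (4.3), W3 applies and gives $\Delta v\ge-\rho/4$. Then $\Delta\sigma\ge0.7\rho$, and S3 applies by (4.4). □

**Theorem 4.6** *There is an absolute constant $\kappa>0$ such that the following holds for all sufficiently large $n$. Let $X=[-1,4]^n$, and let $F$ be the function (3.1) with $m=\lfloor(n-1)/2\rfloor$ and the oracle of Section 3.2. There is a rule for choosing optimal LP solutions such that every box bundle method, in the sense of Section 3.1, started at the origin satisfies*

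$$F(z^{(j)})\ \ge\ F(z^{(0)})\ =\ \min_XF+\frac1{100}\qquad\text{for all }j\le2^{\kappa n}.$$

**Proof.** If $n$ is even, $F$ does not depend on the last variable and the solver keeps it at zero. Put $N=\lfloor2^{\omega q-1}\rfloor$. We show by induction on $j\le N$ that $z^{(0)},\dots,z^{(j)}$ are safe and that $|\mathcal R|\le2j$. This holds for $j=0$.

Suppose that it holds for some $j<N$. Then $|\mathcal R|+1<2^{\omega q}$. Whichever centre is chosen is safe. By Lemma 3.1, the sets of all $y$-cuts and $w$-cuts generated so far belong to $\mathcal R$. One of Lemmas 4.3 to 4.5 therefore gives a safe optimal solution, and registers at most two sets. The solver returns this solution. Earlier points remain safe.

By Lemma 3.1, $F(z^{(j)})\ge0$ for all $j\le N$. Since $q=\lfloor m/Q^K\rfloor$, any $\kappa<\omega/(2Q^K)$ will do for large $n$. □

A filter has more freedom when a constraint is active. The next result shows that moving $F$ into the constraint does not help, even with a restoration phase based on the same model.

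**Corollary 4.7** *In the setting of Theorem 4.6, consider minimizing $\xi$ subject to $c(x,\xi)=F(x)-\xi\le0$ on $[-1,4]^{n+1}$, starting at the origin. At each iteration let the centre be any earlier trial point, and let $\hat c$ be the maximum of any set of earlier constraint cuts that includes the cut at the centre. Suppose that each trial point solves one of the following problems over an $\ell_\infty$ trust region intersected with the cube:*

1. *minimize $\xi$ subject to $\hat c\le0$,*
2. *minimize $\hat c$ or $\hat c_+$,*
3. *minimize $\xi+\nu\hat c_+$ for some $\nu\ge0$.*

*Then optimal solutions can be chosen so that $\xi+c_+\ge0$ at each of the first $2^{\kappa n}$ trial points, although the optimal value is $-1/100$.*

**Proof.** We have $\hat c=\hat F(x)-\xi$, where $\hat F$ is a model allowed in Section 3.1. The feasible box is a product, and lowering $\hat F(x)$ harms neither the constraint nor the objective of any of these problems. So the $x$-part of an optimal solution may be replaced by the point supplied by Theorem 4.6. Then $\xi+c_+\ge F(x)\ge0$. □

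**Remark 4.8** Two classical arguments put Theorem 4.6 in context. Let $f$ be convex and 1-Lipschitz in the $\ell_\infty$ norm, let $x^*$ minimize it on $X=[-1,4]^n$, and call $z$ *bad* if $f(z)\ge f(x^*)+1/100$.

1. Kelley's method is the box bundle method that keeps every cut and takes $\rho=5$. Its LP values are at most $f(x^*)$, so every trial point is at distance at least $1/100$ from all earlier bad points. There are therefore at most $501^n$ bad points, for every solver. Thus the best worst-case complexity in the class, at this accuracy, is $2^{\Theta(n)}$.

2. Replace the box by a Euclidean ball of radius $\rho=1/200$, keep only the subgradient $g$ at the centre $x$, and accept every trial point $z$. If $x$ is bad, then $g^T(x^*-z)\le-1/100+\rho<0$. Hence the ball constraint has a positive multiplier, and optimality gives $\|z-x\|_2=\rho$ and $(z-x)^T(x^*-z)>0$. Thus $\|z-x^*\|_2^2\le\|x-x^*\|_2^2-\rho^2$, and there are only $O(n)$ bad points.

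**Remark 4.9** Theorem 4.6 does not cover aggregated cuts, centres other than trial points, or boxes whose shape changes. Nor does it cover a solver with a prescribed rule for ties. We do not know whether an exponential bound at fixed accuracy holds for the whole class when all LP solutions are required to be unique.

## References

[1] M. Díaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. *SIAM Journal on Optimization*, 33:424–454, 2023.

[2] R. Fletcher and S. Leyffer. A bundle filter method for nonsmooth nonlinear optimization. Numerical Analysis Report NA/195, University of Dundee, 1999.

[3] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II.* Springer, Berlin, 1993.

[4] E. Karas, A. Ribeiro, C. Sagastizábal and M. Solodov. A bundle-filter method for nonsmooth convex constrained optimization. *Mathematical Programming*, 116:297–320, 2009.

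[5] S.P. Karimireddy, Q. Rebjock, S.U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *Proceedings of the 36th International Conference on Machine Learning*, 2019.

[6] J.E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8:703–712, 1960.

[7] D. Kiessling, S. Leyffer and C. Vanaret. A unified funnel restoration SQP algorithm. arXiv:2409.09208, 2024.

[8] K.C. Kiwiel. Efficiency of proximal bundle methods. *Journal of Optimization Theory and Applications*, 104:589–603, 2000.

[9] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69:111–147, 1995.

[10] J. Linderoth and S. Wright. Decomposition algorithms for stochastic programming on a computational grid. *Computational Optimization and Applications*, 24:207–250, 2003.

[11] S. Liu, A. Eberhard and Y. Luo. A version of bundle method with linear programming. arXiv:1502.01787, 2015.

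[12] R.E. Marsten, W.W. Hogan and J.W. Blankenship. The boxstep method for large-scale optimization. *Operations Research*, 23:389–405, 1975.

[13] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.

[14] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49:149–167, 1994.

[15] D. Noll. Cutting plane oracles for non-smooth trust-regions. arXiv:1905.06797, 2019.

[16] C. Shen, S. Leyffer and R. Fletcher. A nonmonotone filter method for nonlinear optimization. *Computational Optimization and Applications*, 52:583–607, 2012.

[17] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, 3:145–173, 1975.

[18] B.H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.
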